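# Graph clustering with arbitrary latent geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider community detection when the edge probabilities of a two-cluster block model are multiplied by an unknown confounding matrix. Earlier guarantees require this matrix to come from a specific geometry or a fixed continuous kernel. We show that no geometric assumption is needed. For every confounder that is independent of the labels and has polylogarithmic or larger degrees, a polynomial-time algorithm cuts a vanishing fraction of the edges and returns a short list of labelings for each resulting piece. These lists contain the communities up to a vanishing error. If the confounder has an inverse-polylogarithmic spectral gap, then we obtain one list of $O(\log n)$ labelings that contains the communities exactly. This list size is optimal, and every other member of the list is a community structure of the confounder itself. We deduce exact recovery in the block latent-space model under a dimension-free condition, which allows the latent space and the kernel to vary with $n$.

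## 1. Introduction

Whether two nodes of a network are linked rarely depends on their communities alone. Location, age, language and many other unrecorded attributes also play a role, and their combined effect may be much stronger than that of the communities. An analyst typically knows neither how many such attributes there are nor how they interact.

Avrachenkov, Sibemberg and Van Werde [1] formalized this difficulty in the *block latent-space model*. There, the edge probabilities of a block model are multiplied by $K(x_u,x_v)$, where the $x_u$ are hidden positions. They showed that the communities appear in an eigenvector inside the spectrum, and that density-based clustering of a few eigenvectors gives almost exact recovery. This removed the restriction to tori in [2]. However, the latent space and the kernel must stay fixed as $n$ grows, so that only boundedly many geometric eigenvectors compete with the informative one. Stronger geometry and high-dimensional geometry were left open in [1].

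Our goal is to determine which properties of the confounder are actually needed. We replace $K(x_u,x_v)$ by an *arbitrary* unknown matrix $W$, which an adversary may choose before the labels are drawn. Two obstructions then appear. If $W$ falls apart into pieces, then labels in different pieces cannot be compared. If $W$ has communities of its own, then these may be indistinguishable from the ones we seek.

Our main results show that, at polylogarithmic degrees, there are no further obstructions, either statistical or computational.

- Theorem 4.1 assumes only a lower bound on the degrees. It recovers the labels piece by piece, within lists of polylogarithmic size.
- Theorem 4.2 adds a weak connectivity assumption. It recovers every label, within one list of size $O(\log n)$. The list is a singleton unless $W$ has communities of its own. Proposition 4.3 shows that the order $\log n$ cannot be improved.
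- Theorem 4.4 gives exact recovery for latent spaces that depend on $n$. It covers, for instance, inhomogeneous geometric graphs in dimension $\log n$ with polylogarithmic degrees.

The difficulty is that $W$ may have $n/\operatorname{polylog}(n)$ eigenvalues within the noise level of the informative one. The corresponding eigenvectors cannot be clustered or searched exhaustively. We instead embed the nodes by a semidefinite program, and let each unsuccessful embedding rule itself out. Neighbors have correlated images, so the embedded nodes can be grouped into small cells with non-negligible means. If the embedding misses the communities, then it carries almost no information about them, and the cells must be balanced between the two clusters. Balance is therefore a new linear constraint, which the truth satisfies and the current embedding violates. An entropy argument shows that this can happen only polylogarithmically often.

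The power of $\log n$ in our degree assumption is very large and has not been optimized. For a fixed kernel, [1] obtains almost exact recovery from smaller degrees with a far more practical algorithm. Our results concern what is possible in polynomial time.

### Additional literature

When positions are observed, recovery thresholds are studied in [5, 6, 7]. Hidden positions are treated for specific geometries in [2, 3, 4], and for Gaussian mixtures in [10]. The papers [8, 9] estimate leading eigenvectors of very sparse graphs with a fixed kernel or an expectation of rank $n^{o(1)}$. To our knowledge, no earlier recovery guarantee allows an arbitrary unknown multiplicative confounder.

Our model is semirandom. Unlike the monotone adversary of [11], the confounder does not see the labels, but it may suppress almost all pairs inside the clusters. The closest work in spirit is that of Makarychev, Makarychev and Vijayaraghavan [12]. They superimpose two arbitrary graphs through a random permutation and approximate the cost of a planted cut, which cannot itself be recovered in their model. We owe to them the idea that a semidefinite solution constrained by a graph is too compressible to correlate with independent randomness. Logarithmically many overlapping communities are recovered from subsampled hypercubes in [13], in exponential time.

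Several other ingredients are borrowed. List recovery and the use of maximally spread solutions come from robust statistics [14, 15]. Matrix entropy as a measure of progress is familiar from [16], and the mutual information bound from [17, 18]. The partition into expanders is that of [19]. Our rounding step is a randomized relative of the constant modulus algorithm [20].

### Outline

Section 2 defines the model. Section 3 describes its spectral structure, and Section 4 states the algorithms and their guarantees. The proofs occupy Sections 5 to 8.

## 2. Model definition and assumptions

Fix $\theta\in(-1,1)\setminus\{0\}$ and let $V=\{1,\dots,n\}$. A *confounder* is a symmetric $n\times n$ matrix $W$ with zero diagonal and entries in $[0,1/(1+|\theta|)]$. Draw labels $\sigma\in\{\pm1\}^n$ uniformly. Given the labels, edges are present independently, and the adjacency matrix $A$ satisfies
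$$\mathbb P(A_{uv}=1\mid\sigma)=W_{uv}(1+\theta\sigma_u\sigma_v).$$
Only $A$ is observed. A random confounder independent of $\sigma$ is covered by conditioning on it.

**Example 2.1.** The model of [1], with cluster parameters $a\neq b$ in $(0,1]$ and sparsity $\rho_n$, has $\theta=(a-b)/(a+b)$ and $W_{uv}=\frac{a+b}{2}\rho_nK(x_u,x_v)$.

**Example 2.2.** Take any unknown graph. Keep each edge with probability $a$ if its endpoints have the same label, and with probability $b$ otherwise. Here $W$ is a multiple of the adjacency matrix of the unknown graph.

**Nonexample 2.3.** The confounder may not depend on $\sigma$. Otherwise, taking $W_{uv}$ proportional to $(1+\theta\sigma_u\sigma_v)^{-1}$ would erase the communities.

Define the degrees, the random walk and the stationary law of the confounder by
$$d_u=\sum_vW_{uv},\qquad Q_{uv}=W_{uv}/d_u,\qquad \pi_u=d_u\Big/\sum_vd_v .$$
Let $\hat d_u$, $T$ and $\hat\pi$ be the same objects for $A$, and put $S=\operatorname{diag}(\sigma)$. The *spectral gap* of $Q$ is one minus its second largest eigenvalue.

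Inner products, norms and operator norms refer to $L^2(\hat\pi)$. A subscript $\pi$ refers to $L^2(\pi)$, and a subscript $P\subseteq V$ refers to $L^2(\hat\pi(\cdot\mid P))$. Products of vectors are entrywise, and $\operatorname{sgn}(0)=1$.

### 2.1. Assumptions

Let $\eta\in(0,1]$ be an accuracy parameter, which may depend on $n$. Put $\ell=\lceil\ln(n)/\eta\rceil$ and
$$L=\ell^6,\quad s=\ell^{30},\quad m=\ell^{45},\quad \zeta=m^{-14},\quad \beta=\zeta^2/\ell,\quad \varepsilon=\beta^4,\quad D=\varepsilon^{-3}.$$
Thus $D=\ell^{15132}$, which is polylogarithmic in $n$ whenever $1/\eta$ is.

**Assumption 2.4.** Every node satisfies $d_u\ge D$.

This is our only standing assumption. It implies $n\ge D$, $Q_{uv}\le1/D$ and $\pi_u\le1/D$.

Throughout, $n$ is large, and $c,C>0$ denote constants that depend only on $\theta$. "Asymptotically almost surely" (a.a.s.) means with probability tending to one, uniformly in $W$ and $\eta$.

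## 3. Spectral properties

In [1], the limiting operator splits into a geometric part and a rescaled copy that carries the labels. An arbitrary confounder has no limiting operator, but the splitting survives.

**Proposition 3.1.** The following hold a.a.s.

- **(a)** For all $u$, we have $|\hat d_u/d_u-1|\le\varepsilon$, $|(Q\sigma)_u|\le\varepsilon$ and $|(T\sigma)_u-\theta\sigma_u|\le\varepsilon/2$.
- **(b)** We have $\|T-Q-\theta SQS\|\le\varepsilon$ and $\|QSQ\|\le\varepsilon$.
- **(c)** For all $y_1,y_2,y_3\in[-1,1]^n$, we have $|\langle\sigma,(Qy_1)(Qy_2)(Qy_3)\rangle|\le\varepsilon$.

We denote this event by $\mathcal E$. On it, $\hat\pi_u/\pi_u=1+O(\varepsilon)$, and we pass between the two norms without comment.

Part (b) says that $T$ is close to the sum of $Q$ and $\theta SQS$, and that these two operators have almost orthogonal ranges. Part (a) says that $\sigma$ is an approximate eigenvector with eigenvalue $\theta$. The confounder may have labelings with the same property.

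**Definition 3.2.** A *decoy* is a vector $\tau\in\{\pm1\}^n$ with $\|Q\tau-\theta\tau\|_\pi\le1/\ell$.

Decoys depend only on $W$. They are communities of the confounder whose strength matches that of $\sigma$.

## 4. Clustering algorithm

The algorithms, given in Section 4.2, receive $A$, $\theta$ and $\eta$. They are randomized and run in time polynomial in $n$.

**Theorem 4.1.** Let $W$ be any confounder satisfying Assumption 2.4. Algorithm 1 outputs a partition $\mathcal P$ of $V$ and, for each $P\in\mathcal P$, a list $\mathcal L_P$ of at most $\ell^{45}$ labelings of $P$. The following hold a.a.s.

- **(a) Few edges are cut.** At most a fraction $\eta$ of the edges join different parts.
- **(b) Almost exact list recovery.** There is $\tau\in\{\pm1\}^n$ with $\hat\pi(\{u:\tau_u\neq\sigma_u\})\le\eta$ whose restriction to each part $P$ lies in $\mathcal L_P$ up to sign.

The partition cannot be avoided. If $W$ has $k$ components, then $2^k$ labelings give the same law of $A$. A weak connectivity assumption removes both the partition and the errors.

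**Theorem 4.2.** Suppose in addition that $Q$ has spectral gap at least $\eta$. Then a.a.s. the list $\mathcal L$ output by Algorithm 2 has the following properties.

- **(a) Exact list recovery.** It contains $\sigma$ or $-\sigma$.
- **(b) Logarithmic size.** It has at most $5\theta^{-4}\ln n$ members.
- **(c) Other members are decoys.** Every other member is a decoy. In particular, if $W$ has no decoy, then $\mathcal L=\{\sigma\}$ or $\mathcal L=\{-\sigma\}$.

The list size has the optimal order, even for approximate recovery with unlimited computation.

**Proposition 4.3.** Consider the confounders with degrees at least $\sqrt n/2$ and spectral gap at least $(1-|\theta|)/2$. Suppose that a procedure outputs at most $M$ labelings. Suppose also that, for each such confounder, with probability at least $1/2$ one of them agrees with $\sigma$ or $-\sigma$ on $90\%$ of the nodes. Then $M\ge\ln(n)/6$ for large $n$.

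### 4.1. Latent spaces that depend on $n$

Let $(\mathcal X,\mu)$ be a standard probability space, and let $K:\mathcal X^2\to[0,1/(1+|\theta|)]$ be symmetric and measurable. All three may depend on $n$. Draw $x_1,\dots,x_n$ independently from $\mu$, and set $W_{uv}=K(x_u,x_v)$ for $u\ne v$. Define
$$\mathsf d(x)=\int K(x,y)\,\mu(dy),\quad \bar{\mathsf d}=\int\mathsf d\,d\mu,\quad \varpi(dx)=\frac{\mathsf d(x)}{\bar{\mathsf d}}\mu(dx),\quad K_x(dy)=\frac{K(x,y)}{\mathsf d(x)}\mu(dy).$$

For $\kappa\in(0,1]$, call the geometry *$\kappa$-connected* if there is a measure $\Gamma$ on $\mathcal X^2$, with both marginals at most $\varpi$, such that
$$d_{\mathrm{TV}}(K_x,K_{x'})\le|\theta|/4\quad\text{for $\Gamma$-almost all }(x,x'),\tag{1}$$
$$\int(F(x)-F(x'))^2\,d\Gamma\ge\kappa\operatorname{Var}_\varpi(F)\quad\text{for all }F\in L^2(\varpi).\tag{2}$$
These are quantitative forms of the continuity and connectedness assumptions of [1].

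**Theorem 4.4.** Suppose that the geometry is $\kappa$-connected. Take $\eta=\kappa/32$ and assume that $n\,\mathsf d(x)\ge2D$ for all $x$. Then Algorithm 2 a.a.s. outputs a single labeling, which equals $\sigma$ or $-\sigma$.

Thus degrees $(\ln(n)/\kappa)^{O(1)}$ suffice for exact recovery, with no explicit dependence on the dimension.

**Example 4.5.** In [1], the space $\mathcal X$ is compact and connected, $\mu$ has full support, $\mathsf d>0$, and $x\mapsto K(x,\cdot)$ is $L^2$-continuous. Hence (1) holds for all pairs within some distance $r$. Let $\Gamma$ be the restriction of $\varpi\otimes\varpi$ to these pairs. Chaining along a finite open cover by sets of diameter less than $r$ gives (2) with a constant $\kappa$. So recovery is exact in that model at polylogarithmic degrees.

**Example 4.6.** Let $\mathcal X$ be the unit sphere in $\mathbb R^k$, $k\ge3$, and let $\mu$ have a density bounded above and below by constants. Let $K(x,y)=\rho\,\mathbf 1\{\operatorname{dist}(x,y)\le r\}$. Take $\Gamma$ to be a small constant times the law of a uniform pair at geodesic distance $\alpha=cr/k$. Here constants may depend on the density bounds.

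Caps of radii $r-\alpha$ and $r$ have volume ratio at least $(1-\alpha/r)^{k-1}$, which gives (1). Averaging at distance $\alpha$ has nontrivial eigenvalues $\mathbb E(\cos\alpha+iU\sin\alpha)^j$, $j\ge1$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. These have modulus at most $1-\frac14\sin^2\alpha$, which gives (2) with $\kappa=c(r/k)^2$.

Degrees $(k\ln(n)/r)^{O(1)}$ therefore suffice. Degrees at least one already force $r\ge cn^{-1/(k-1)}$. Hence, for $\ln n/\ln\ln n\le k\le\operatorname{polylog}(n)$, polylogarithmic degrees suffice with no further condition on the radius.

### 4.2. Description of the algorithms

For a matrix $X\succeq0$, let $\mathbb E_X$ denote expectation over $f\sim N(0,X)$. If $q$ is a quadratic form, then $\mathbb E_Xq(f)$ is linear in $X$. Define the convex set
$$\mathcal K=\{X\succeq0:\ X_{uu}=1\text{ for all }u,\ \ \mathbb E_X\|Tf-\theta f\|^2\le\varepsilon^2\}.$$
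On $\mathcal E$ it contains $\sigma\sigma^\top$. The *entropy* of $X\in\mathcal K$ is the von Neumann entropy of the trace-one matrix $\tilde X=(\sqrt{\hat\pi_u}X_{uv}\sqrt{\hat\pi_v})_{u,v}$.

For $P\subseteq V$, let $X_P$ be the operator $g\mapsto\mathbb E_X[\langle f,g\rangle_Pf]$ on functions on $P$. It is positive semidefinite with trace one. Let $U_P(X,t)$ be the span of its eigenvectors with eigenvalue greater than $t$. This space has dimension less than $1/t$.

**Algorithm 1 (piecewise list recovery).**

1. *Partition.* Compute the partition $\mathcal P$ of Lemma 6.1. Draw $\omega$ uniformly from $[0,1]$ and form the degree classes $B_j=\{u:\lfloor\ln\hat d_u+\omega\rfloor=j\}$.

2. *Search.* Perform at most $\ell^{14}$ rounds. In each round, let $X$ have maximal entropy among the matrices $X'\in\mathcal K$ that satisfy all constraints added so far. End the search if there is no such matrix. Put
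$$q_0(f)=\sum_{P\in\mathcal P}\hat\pi(P)\operatorname{dist}_P\big(f,U_P(X,1/s)\big)^2 .$$
   - **(i)** If $\mathbb E_Xq_0(f)\le1/\ell$, add the constraint $\mathbb E_{X'}q_0(f)\ge2/\ell$.
   - **(ii)** Otherwise, construct cells as described below and add the constraint $\mathbb E_{X'}q_1(f)\le\ell^{-6}$, where
$$q_1(f)=\sum_{\text{cells }\Lambda}\hat\pi(\Lambda)\bar f_\Lambda^{\,2},\qquad\bar f_\Lambda=\frac1s\sum_{u\in\Lambda}f_u .$$

3. *Rounding.* Let $\bar X$ be the average of the matrices $X$ from Step 2. For each part $P$, put $U=U_P(\bar X,1/m)$. For a self-adjoint operator $G=\sum_ig_i\,e_i\otimes e_i$ on $U$, let $\operatorname{dg}G=\sum_ig_ie_i^2$, which is linear in $G$. Draw $G$ from the standard Gaussian law of the Euclidean norm
$$\|G\|_*^2=\|G\|_F^2+m^{10}\operatorname{Var}_P(\operatorname{dg}G).$$
Let $\mathcal L_P$ consist of the sign patterns of an eigenbasis of $G$. If $U=\{0\}$, use one arbitrary labeling.

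*Construction of the cells.* Let $Y$ be the matrix that vanishes between different parts and for which $Y_P$ is $X_P$ with the eigenvalues above $1/s$ set to zero. For $i\le L$, independently draw $f^i\sim N(0,Y)$ and $\xi^i\sim N(0,I)$, and put $z^i=\operatorname{sgn}(f^i+\xi^i)$. The *cap* of a node $v$ is
$$\Big\{u\ne v:\ \operatorname{sgn}(\theta)\frac1L\sum_{i\le L}z^i_uz^i_v\ge\ell^{-2}\Big\}.$$
As long as the cap of some $v$ contains $s$ unused nodes from one degree class, make the first $s$ of them into a cell with *center* $v$, and mark them as used.

**Algorithm 2 (exact list recovery).**

1. Run Algorithm 1, and abort unless $\mathcal P=\{V\}$.

2. *Refinement.* Let $\mathcal C=\{f\in[-1,1]^n:\|Tf-\theta f\|_\infty\le\varepsilon\}$. For each candidate in $\mathcal L_V$, repeat $\lceil\log_2n\rceil$ times: project it onto $\mathcal C$ in $L^2(\hat\pi)$ and take signs. Discard the results outside $\mathcal C$, and remove duplicates up to sign.

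3. *Pruning.* Let $B$ be the degree class of largest $\hat\pi$-mass. For a set $\mathcal F$ of labelings, put
$$\Phi(\mathcal F)=\sum_{u\in B}\frac{\hat\pi_u}{\hat\pi(B)}\ln\sum_{v\in B\setminus\{u\}}\exp\Big(\theta^2\sum_{\tau\in\mathcal F}\tau_u\tau_v\Big).$$
Start with $\mathcal L=\emptyset$ and examine the candidates in turn. Add $\tau$ to $\mathcal L$ if $\Phi(\mathcal L\cup\{\tau\})-\Phi(\mathcal L)\le\frac34\theta^4$.

**Remark 4.7.** As is customary, we work in exact arithmetic. The convex programs are bounded and explicit, so the ellipsoid method solves them to accuracy $2^{-n}$ in polynomial time, while all tolerances in the analysis are at least inverse-polynomial.

It also suffices to know $\theta$ to within $\varepsilon/2$. Then $\sigma$ remains feasible and only constants change. If $\theta$ is unknown, a grid search therefore gives lists of size $\ell^{O(1)}$.

## 5. Proof of Proposition 3.1

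We use two standard facts. Let $M_i$ be independent centered symmetric $n\times n$ matrices with $\|M_i\|\le b$ and $\|\sum\mathbb EM_i^2\|\le v$. The matrix Bernstein inequality [21] states that
$$\mathbb P\Big(\Big\|\sum M_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
Let the $\psi_u$ be $1$-Lipschitz with $\psi_u(0)=0$, and let $t$ range over a bounded subset of $\mathbb R^n$. The contraction principle [22, Theorem 4.12] states that
$$\mathbb E\sup_t\Big|\sum_u\sigma_u\psi_u(t_u)\Big|\le2\,\mathbb E\sup_t\Big|\sum_u\sigma_ut_u\Big|.$$

*Proof of Proposition 3.1.* Put $\varepsilon_0=\sqrt{\ln(n)/D}$, which is $o(\varepsilon)$.

(a) Since $\sum_vQ_{uv}^2\le1/D$, Hoeffding's inequality gives $\|Q\sigma\|_\infty\le C\varepsilon_0$ a.a.s. Given $\sigma$, the variables $\hat d_u$ and $(A\sigma)_u$ have means $d_u(1+\theta\sigma_u(Q\sigma)_u)$ and $d_u((Q\sigma)_u+\theta\sigma_u)$. By Bernstein's inequality, they all deviate from their means by at most $C\varepsilon_0d_u$ a.a.s. This proves (a). It also gives $\hat\pi_u/\pi_u=1+O(\varepsilon_0)$, so it suffices to prove bounds of size $o(\varepsilon)$ in $L^2(\pi)$.

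(b) Given $\sigma$, the matrix with entries $(A_{uv}-\mathbb E[A_{uv}\mid\sigma])/\sqrt{d_ud_v}$ is a sum of independent terms with $b\le1/D$ and $v\le2/D$. Its spectral norm is thus at most $C\varepsilon_0$ a.a.s. Together with the degree estimate, this gives the first bound.

For the second, let $N_{uv}=W_{uv}/\sqrt{d_ud_v}$. This matrix has spectral norm one, and its columns $N_v$ have squared Euclidean length at most $1/D$. Hence $NSN=\sum_v\sigma_vN_vN_v^\top$ satisfies the matrix Bernstein inequality with $b,v\le1/D$. Its spectral norm equals $\|QSQ\|_\pi$.

(c) The cube is $3$-Lipschitz on $[-1,1]$, so contraction gives
$$\mathbb E\sup_{y\in[-1,1]^n}|\langle\sigma,(Qy)^3\rangle_\pi|\le6\,\mathbb E\sup_y|\langle Q\sigma,y\rangle_\pi|\le6/\sqrt D .$$
Apply Markov's inequality and the identity $48t_1t_2t_3=\sum_{r\in\{\pm1\}^3}r_1r_2r_3(r_1t_1+r_2t_2+r_3t_3)^3$. ∎

## 6. Proof of Theorem 4.1

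We first show that, on most parts, a sample from any $X\in\mathcal K$ is close to a multiple of $\sigma$ plus a function generated by the confounder. We then show that the search gives $\sigma$ noticeable weight, and that the rounding isolates it.

### 6.1. Preliminaries

Let $\Pi$ be the orthogonal projection onto the functions that are constant on each part of $\mathcal P$.

**Lemma 6.1.** One can compute in polynomial time a partition $\mathcal P$ that cuts at most a fraction $\beta$ of the edges and satisfies
$$\|h-\Pi h\|^2\le\beta^{-3}\langle h,(I-T)h\rangle\quad\text{for all }h.\tag{3}$$
If $T$ has spectral gap at least $\beta^3$, then $\mathcal P=\{V\}$.

*Proof.* Start from $\{V\}$. On each part, consider the walk in which edges leaving the part are replaced by loops. Suppose that its gap is less than $\beta^3$. Cheeger's inequality then gives a sweep cut with at most $\sqrt2\beta^{3/2}\sum_{u\in P'}\hat d_u$ edges, where $P'$ is the side of smaller total degree. Split along this cut and continue.

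A node lies on the smaller side at most $2\log_2n$ times. The fraction of edges cut is therefore $O(\beta^{3/2}\ln n)\le\beta$. Summing the Poincaré inequalities of the final parts gives (3). ∎

Let $Q^\circ$ and $T^\circ$ be obtained from $Q$ and $T$ by deleting the entries between different parts. Define the block-diagonal operator
$$R=I-S\Pi S-Q^\circ/\theta .$$
For an operator $M$, write $\|M\|_X=(\mathbb E_X\|Mf\|^2)^{1/2}$. This is a seminorm with $\|M'M\|_X\le\|M'\|\|M\|_X$. It is at most $\|M\|$ when all $X_{uu}\le1$.

**Lemma 6.2.** On $\mathcal E$, every $X\succeq0$ with diagonal entries at most one satisfies
$$\|T-T^\circ\|_X+\|Q-Q^\circ\|_X+\|\Pi Q-\Pi\|_X\le C\sqrt\beta.\tag{4}$$
If $X\in\mathcal K$, then moreover $\|T^\circ-\theta I\|_X+\|R\|_X\le C\sqrt\beta$.

*Proof.* Put $\bar T=Q+\theta SQS$. The weight $\sum\hat\pi_u\bar T_{uv}$ of the pairs in different parts equals
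$$\langle1,\bar T1\rangle-\sum_P\langle1_P,\bar T1_P\rangle .$$
By Proposition 3.1(b) and Lemma 6.1, this is at most $\beta+2\varepsilon$. Let $b_u$ be the $u$th row sum of $Q-Q^\circ$. Since $\bar T_{uv}\ge(1-|\theta|)Q_{uv}$, we obtain
$$\sum_u\hat\pi_ub_u\le C\beta.\tag{5}$$

Minkowski's inequality gives $\mathbb E_X((Q-Q^\circ)f)_u^2\le b_u^2\le b_u$. This bounds the second term of (4), and the first is similar. For $v\in P$, reversibility gives $\sum_{u\in P}\hat\pi_uQ_{uv}=\hat\pi_v(1-b_v+O(\varepsilon))$. Thus $\Pi f-\Pi Q^\circ f=\Pi((b+O(\varepsilon))f)$, which bounds the third term.

Now let $X\in\mathcal K$. The bound on $T^\circ-\theta I$ follows from (4). By Proposition 3.1(b),
$$\|\theta I-Q-\theta SQS\|_X\le2\varepsilon.\tag{6}$$
Multiply on the left by $QS$ and use $\|QSQ\|\le\varepsilon$. This gives $\|(I-Q)QS\|_X\le C\varepsilon$. Also $\|(T-Q)Q\|\le C\varepsilon$, so $\|(I-T)QS\|_X\le C\varepsilon$. By (3) and Cauchy–Schwarz,
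$$\|(I-\Pi)QS\|_X^2\le C\varepsilon\beta^{-3}=C\beta .$$
Applying (4) to $SXS$ gives $\|\Pi QS-\Pi S\|_X\le C\sqrt\beta$. Hence, in (6), we may replace $SQS$ by $S\Pi S$, and $Q$ by $Q^\circ$, at a cost of $C\sqrt\beta$. ∎

We next turn to information bounds. Write $\mathrm H$ for Shannon entropy and $\mathrm I$ for mutual information. For a discrete random variable $Z$ and a function $\Psi$, the Donsker–Varadhan inequality gives
$$\mathbb E\Psi(\sigma,Z)\le\mathrm I(\sigma;Z)+\max_z\ln\mathbb Ee^{\Psi(\sigma,z)}.\tag{7}$$

The degree classes are nearly deterministic. Let $\partial$ be the set of nodes for which $\ln d_u+\omega$ is within $2\varepsilon$ of an integer. Then $\mathbb E\pi(\partial)=4\varepsilon$, so $\pi(\partial)\le\beta$ a.a.s. We fix such a value of $\omega$ for the rest of the paper. Put
$$B_j^*=\{u:\ j-2\varepsilon\le\ln d_u+\omega\le j+1+2\varepsilon\},\qquad p_j=\max_{u\in B_j^*}\pi_u .$$
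At most $2\ell$ of these deterministic sets are nonempty. On $B_j^*$ we have $\pi_u\ge p_j/3$, so $p_j|B_j^*|\le3$.

On $\mathcal E$ we have $B_j^*\setminus\partial\subseteq B_j\subseteq B_j^*$. Any random set $B_j$ between these two sets satisfies
$$p_j\mathrm H(B_j)\le3\beta.\tag{8}$$

The following lemma shows that approximate eigenvectors of $Q$ carry little information, however they were chosen.

**Lemma 6.3.** Let $f$ be any random vector, and let $\xi\sim N(0,I)$ be independent of it. Then
$$p_j\,\mathrm I\big(f;(f+\xi)|_{B_j^*}\big)\le C\,\mathbb E\|f-Qf/\theta\|_\pi^2+CD^{-1/2}\big(1+\mathbb E\|f\|_\pi^2\big).$$

*Proof.* Write $B=B_j^*$ and $p=p_j$, and let $|\cdot|$ be the Euclidean norm. Put $M_{uv}=Q_{uv}/\sqrt{\pi_v}$ for $u\in B$ and $v\in V$. By reversibility,
$$\operatorname{tr}MM^\top=\sum_{u\in B}\frac1{\pi_u}\sum_vQ_{uv}Q_{vu}\le\frac{3|B|}{pD}\le\frac9{p^2D}.$$
We can write $f|_B=My+e$, where $|y|^2=\|f/\theta\|_\pi^2$ and $p|e|^2\le3\|f-Qf/\theta\|_\pi^2$.

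Let $\Sigma=I+tMM^\top$ with $t=p\sqrt D$. The mutual information is at most the expected relative entropy of $N(f|_B,I)$ with respect to $N(0,\Sigma)$. Since $\Sigma\succeq I$, twice this relative entropy is at most
$$\ln\det\Sigma+f|_B^\top\Sigma^{-1}f|_B\le t\operatorname{tr}MM^\top+|y|^2/t+|e|^2 .$$
Here we used that $f|_B^\top\Sigma^{-1}f|_B$ is the minimum of $|y|^2/t+|e|^2$ over all such decompositions. Multiply by $p$ and take expectations. ∎

### 6.2. Analysis of the search

Consider a round of type (ii), on $\mathcal E$. We have $Y_P\preceq X_P$ for every part. Hence $Y_{uu}\le1$, and $\|M\|_Y\le\|M\|_X$ for every block-diagonal $M$. Moreover,
$$\mathbb E_Y\|f\|^2=\mathbb E_Xq_0(f)>1/\ell,\qquad\|S\Pi S\|_Y^2=\sum_P\hat\pi(P)\langle\sigma,Y_P\sigma\rangle_P\le1/s .$$
Lemma 6.2 therefore gives
$$\|T^\circ-\theta I\|_Y\le C\sqrt\beta,\qquad\|I-Q/\theta\|_Y\le C/\sqrt s.\tag{9}$$
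The first bound will imply that $X$ violates the new constraint. The second will imply that $\sigma\sigma^\top$ satisfies it.

**Lemma 6.4.** A.a.s., every round of type (ii) has $\mathbb E_Xq_1(f)\ge2\ell^{-6}$.

*Proof.* By the arcsine formula for Gaussian signs, the mean of $z_u^iz_v^i$ for $u\ne v$ has the sign of $Y_{uv}$. Its modulus lies between $|Y_{uv}|/4$ and $|Y_{uv}|$. By Hoeffding's inequality, all the empirical averages are within $\ell^{-2}/2$ of their means, except with probability $2n^2e^{-\ell^2/8}$. So a.a.s. this holds in every round.

The average of $Y_{uv}$ over oriented edges is $\mathbb E_Y\langle f,T^\circ f\rangle$. By (9), it equals $\theta\,\mathbb E_Y\|f\|^2+O(\sqrt\beta)$. Since $|Y_{uv}|\le1$, at least a fraction $c/\ell$ of the oriented edges $(u,v)$ have $\operatorname{sgn}(\theta)Y_{uv}\ge c/\ell$. For these edges, $u$ lies in the cap of $v$.

When the construction ends, each cap has at most $2\ell s$ unused nodes. So at most $2\ell sn$ of these edges have $u$ unused. There are at least $nD/2$ oriented edges in total. Thus the cells have total $\hat\pi$-mass at least $c/\ell-4\ell s/D\ge c/(2\ell)$.

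Let $\Lambda$ be a cell with center $v$. Every $u\in\Lambda$ has $\operatorname{sgn}(\theta)Y_{uv}\ge\ell^{-2}/2$. In particular, $\Lambda$ lies in the part of $v$, and
$$\mathbb E_X\bar f_\Lambda^{\,2}\ge\mathbb E_Y\bar f_\Lambda^{\,2}\ge(\mathbb E_Y\bar f_\Lambda f_v)^2\ge\ell^{-4}/4 .$$
Hence $\mathbb E_Xq_1(f)\ge c\ell^{-5}\ge2\ell^{-6}$. ∎

**Lemma 6.5.** A.a.s., every round of type (ii) has $q_1(\sigma)\le\ell^{-6}$.

*Proof.* Fix a round number. Let $\mathcal G$ be the event that $\mathcal E$ holds and that this round takes place and has type (ii). Outside $\mathcal G$, set $f^i=0$ and $B_j=B_j^*$, and form no cells. The vectors $\xi^i$ are independent of $(\sigma,f^1,\dots,f^L)$.

The cells in class $j$ are determined by a variable $Z_j$ consisting of:

- the set $B_j$;
- the restrictions of $z^1,\dots,z^L$ to $B_j^*$;
- the ordered list of the centers $v$ of these cells, each with its signs $(z_v^i)_{i\le L}$.

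The first component is controlled by (8). The third takes at most $(n2^L+1)^{|B_j^*|/s}$ values, so its entropy is at most $2L|B_j^*|/s$. By data processing and the independence of the $\xi^i$, the mutual information between $\sigma$ and the second component is at most $\sum_i\mathrm I(f^i;(f^i+\xi^i)|_{B_j^*})$. Lemma 6.3 and (9) now give
$$p_j\,\mathrm I(\sigma;Z_j)\le CL/s .$$

For a fixed cell, Hoeffding's lemma implies $\mathbb E\exp(s\bar\sigma_\Lambda^2/4)\le\sqrt2$. The cells are disjoint, and class $j$ has at most $|B_j^*|/s$ of them. Summing over the cells of this class, (7) yields
$$\mathbb E\sum_\Lambda\frac s4\bar\sigma_\Lambda^2\le\mathrm I(\sigma;Z_j)+|B_j^*|/s .$$
Each such cell has $\hat\pi(\Lambda)\le2sp_j$. Summing over the classes gives
$$\mathbb E[q_1(\sigma)\mathbf 1_{\mathcal G}]\le C\ell L/s=C\ell^{-23}.$$
By Markov's inequality, the probability that $\mathcal G$ holds and $q_1(\sigma)>\ell^{-6}$ is at most $C\ell^{-17}$. There are at most $\ell^{14}$ rounds. ∎

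**Lemma 6.6.** A.a.s., the parts with $\langle\sigma,\bar X_P\sigma\rangle_P<2/m$ have total $\hat\pi$-mass at most $4/\ell$.

*Proof.* Work on $\mathcal E$ and the events of Lemmas 6.4 and 6.5. Both $q_0(f)$ and $q_1(f)$ lie between $0$ and $3\|f\|^2$; for $q_1$, use that degrees within a cell differ by a factor less than $3$. In each round, $X$ violates the new constraint by at least $\ell^{-6}$. So the matrix $X'$ of the next round satisfies $\|\tilde X-\tilde X'\|_1\ge\ell^{-6}/3$ in trace norm.

By the quantum Pinsker inequality, the entropy of $(X+X')/2$ exceeds the mean of the two entropies by at least $\frac18\|\tilde X-\tilde X'\|_1^2$. This midpoint was feasible when $X$ was chosen. The entropy therefore drops by at least $\ell^{-12}/36$ per round. As it lies in $[0,\ln n]$, the constraints become infeasible within fewer than $\ell^{14}$ rounds.

The matrix $\sigma\sigma^\top$ lies in $\mathcal K$ and satisfies every constraint of type (ii). So it violates a constraint of type (i), and in that round $q_0(\sigma)<2/\ell$. Outside parts of total mass $4/\ell$, we then have $\operatorname{dist}_P(\sigma,U_P(X,1/s))^2\le1/2$. This implies $\langle\sigma,X_P\sigma\rangle_P\ge1/(2s)$. Averaging over the rounds loses a factor at most $\ell^{14}$, and $1/(2s\ell^{14})\ge2/m$. ∎

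### 6.3. Analysis of the rounding

Let $\Delta_P$ be the supremum of $|\langle\sigma,(Q^\circ y_1)(Q^\circ y_2)(Q^\circ y_3)\rangle_P|$ over $y_1,y_2,y_3\in[-1,1]^P$. Call $P$ *good* if
$$\langle\sigma,\bar X_P\sigma\rangle_P\ge2/m,\qquad\mathbb E_{\bar X}\|Rf\|_P^2\le\zeta^2,\qquad\Delta_P\le\zeta^2 .$$

**Lemma 6.7.** A.a.s., the parts that are not good have total mass at most $C/\ell$.

*Proof.* Choose maximizers for each $\Delta_P$, with signs that make the inner products nonnegative, and join them into vectors on $V$. Replacing $Q^\circ$ by $Q$ costs at most $3\sum_u\hat\pi_ub_u$. So Proposition 3.1(c) and (5) give $\sum_P\hat\pi(P)\Delta_P\le C\beta$.

Since $\bar X\in\mathcal K$, Lemma 6.2 gives $\sum_P\hat\pi(P)\mathbb E_{\bar X}\|Rf\|_P^2\le C\beta$. Now use Markov's inequality with $\zeta^2=\ell\beta$, and Lemma 6.6. ∎

In the next two lemmas we fix a good part and omit the subscript $P$ from norms and inner products. For a function $f$ on $P$, put
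$$f^\perp=f-\langle f,\sigma\rangle\sigma,\qquad[f]=\|f\|_\infty+\|Rf\|/\zeta .$$

**Lemma 6.8.** For all functions $f,g$ on a good part, $\sigma g^\perp$ has mean zero, and
$$\langle f^2,\sigma g^\perp\rangle=2\langle f,\sigma\rangle\langle f,g^\perp\rangle+O(\zeta[f]^2[g]).\tag{10}$$

*Proof.* The first claim says that $g^\perp$ is orthogonal to $\sigma$. Expand
$$f^2=\langle f,\sigma\rangle^2+2\langle f,\sigma\rangle\sigma f^\perp+(f^\perp)^2.$$
The constant contributes nothing, and the middle term gives the main term of (10). It remains to bound $\langle\sigma,f^\perp f^\perp g^\perp\rangle$.

We have $f^\perp=Q^\circ f/\theta+Rf$. Both $f^\perp$ and $Q^\circ f/\theta$ have supremum norm at most $C[f]$, and the same holds for $g$. Replace the three factors one at a time by $Q^\circ f/\theta$ or $Q^\circ g/\theta$. This costs $C\zeta[f]^2[g]$, and the resulting expression is at most $C\Delta_P[f]^2[g]$. ∎

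**Lemma 6.9.** On a good part, with probability $1-O(1/m)$ over $G$, some unit eigenvector of $G$ is within distance $C/m$ of $\sigma$.

*Proof.* *Step 1: $\sigma$ is close to $U$.* Let $g=\bar X_P\sigma=\mathbb E_{\bar X}[\langle f,\sigma\rangle f]$. Cauchy–Schwarz gives $[g]\le2$. The Gaussian maximal inequality gives $\mathbb E_{\bar X}[f]^2\le C\ell$.

Average (10) over $f\sim N(0,\bar X)$. The left side vanishes because $\mathbb E_{\bar X}f^2=1$. Hence $\|g^\perp\|^2\le C\zeta\ell$. Here $g^\perp=\bar X_P\sigma-\alpha\sigma$ with $\alpha\ge2/m$, while the eigenvalues of $\bar X_P$ on $U^\perp$ are at most $1/m$. So the normalized projection $\bar\sigma$ of $\sigma$ onto $U$ satisfies
$$\|\bar\sigma-\sigma\|^2\le Cm^2\zeta\ell=C\ell m^{-12}.\tag{11}$$

*Step 2: vectors in $U$ are regular.* A unit vector $e\in U$ equals $\mathbb E_{\bar X}[\langle f,y\rangle f]$ for $y=(\bar X_P|_U)^{-1}e$. Since $\mathbb E_{\bar X}\langle f,y\rangle^2\le m$, Cauchy–Schwarz gives $[e]\le2\sqrt m$. In particular, by (11),
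$$\operatorname{Var}(\bar\sigma^2)\le\|\bar\sigma^2-\sigma^2\|^2\le Cm\|\bar\sigma-\sigma\|^2\le m^{-10}.$$
Thus $G_0=\bar\sigma\otimes\bar\sigma$ has $\|G_0\|_*^2\le2$.

*Step 3: $\bar\sigma$ is almost an eigenvector of $G$.* Since $\mathbb E\|G\|_*^2\le m^2$, we have $\|G\|_*\le m^2$ except with probability $m^{-2}$. Write the spectral decomposition as $G=\sum g_i\,e_i\otimes e_i$. Then $\sum|g_i|\le m^{5/2}$ and $\operatorname{Var}(\operatorname{dg}G)\le m^{-6}$.

Let $h\in U$ be a unit vector orthogonal to $\bar\sigma$, so that $h^\perp=h$. Apply (10) to each pair $(e_i,h)$ and sum with weights $g_i$:
$$\langle\operatorname{dg}G,\sigma h\rangle=2\langle\sigma,\bar\sigma\rangle\langle G\bar\sigma,h\rangle+O(\zeta m^4).$$
The left side has modulus at most $m^{-3}$, because $\sigma h$ has mean zero and norm one. So $|\langle G\bar\sigma,h\rangle|\le m^{-3}$. In other words, $G$ is within $m^{-3}$ of its block-diagonal part for the splitting of $U$ into $\mathbb R\bar\sigma$ and its orthogonal complement.

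*Step 4: the eigenvalue is isolated.* We can write $G=G'+ZG_0$, where $Z$ is Gaussian with variance at least $1/2$ and independent of $G'$. Changing $Z$ shifts $\langle\bar\sigma,G\bar\sigma\rangle$ and leaves the other block unchanged. That block has fewer than $m$ eigenvalues. So, except with probability $C/m$, they are all at distance at least $m^{-2}$ from $\langle\bar\sigma,G\bar\sigma\rangle$.

By the Davis–Kahan theorem [23], a perturbation of norm $m^{-3}$ moves an eigenvector with separation $m^{-2}$ by at most $C/m$. Combine this with (11). ∎

*Proof of Theorem 4.1.* The list size and part (a) hold by construction and by Lemma 6.1.

On a good part where the conclusion of Lemma 6.9 holds, the sign pattern of that eigenvector is wrong on a set of conditional mass at most $C/m^2$. The good parts where it fails have expected total mass $O(1/m)$, so their mass is at most $1/\ell$ a.a.s. Together with Lemma 6.7, the total error is at most $C/\ell\le\eta$. ∎

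## 7. Proof of Theorem 4.2 and Proposition 4.3

In Sections 7.1 and 7.2, we assume that $Q$ has spectral gap at least $\eta$.

On $\mathcal E$, the matrix $\bar T=Q+\theta SQS$ is $\pi$-reversible, has row sums $1+O(\varepsilon)$, and dominates $(1-|\theta|)Q$ entrywise. Comparing Dirichlet forms and using Proposition 3.1(b) gives
$$\langle h,(I-T)h\rangle\ge(1-|\theta|)\langle h,(I-Q)h\rangle_\pi-C\varepsilon\|h\|^2 .$$
So $T$ has gap at least $c\eta>\beta^3$, and $\mathcal P=\{V\}$. By Lemmas 6.7 and 6.9, a.a.s. $V$ is good and some member of $\mathcal L_V$ is within distance $C/m$ of $\sigma$ or $-\sigma$.

### 7.1. Analysis of the refinement

**Lemma 7.1.** On $\mathcal E$, if $f\in\mathcal C$ and $\|f-\sigma\|\le|\theta|/8$, then $\|\operatorname{sgn}(f)-\sigma\|\le\frac12\|f-\sigma\|$. The same holds with $-\sigma$ in place of $\sigma$.

*Proof.* Put $z=1-\sigma f$. Then $z\ge0$ and $Sz=\sigma-f$. Write $x\approx x'$ if $x-x'$ is the sum of a vector of supremum norm $O(\varepsilon)$ and a vector of norm $O(\varepsilon\|z\|)$. Since $\sigma,f\in\mathcal C$, Proposition 3.1(b) gives
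$$\theta z\approx STSz\approx SQSz+\theta Qz.\tag{12}$$

Let $y=Qz$. Applying $Q$ to (12) and using $\|QSQ\|\le\varepsilon$ gives $y\approx Qy$. Let $\tilde Q=(I+Q)/2$ and $k=\ell^2$. Then
$$y=\tilde Q^ky+\frac12\sum_{i<k}\tilde Q^i(I-Q)y .$$
The operator $\tilde Q$ is a contraction in both $L^\infty$ and $L^2(\pi)$. By the spectral gap, $\tilde Q^ky$ is within $e^{-\eta k/2}\|z\|_\pi$ in $L^2(\pi)$ of the constant $\langle z,1\rangle_\pi\le|\theta|/4$. Since $k\varepsilon=o(1)$, we get $y\le|\theta|/4+o(1)+e$ entrywise, where $\|e\|=o(\|z\|)$.

As $z\ge0$, we have $|SQSz|\le y$ entrywise. So (12) gives $z\le1/2+o(1)+e'$, where $\|e'\|=o(\|z\|)$. At a node where $\operatorname{sgn}(f)$ is wrong, $z_u\ge1$ and hence $e'_u\ge1/3$. Therefore $\|\operatorname{sgn}(f)-\sigma\|\le6\|e'\|\le\|z\|/2$. The argument for $-\sigma$ is identical. ∎

**Lemma 7.2.** Suppose that $\mathcal E$ holds and $V$ is good. Then every $\tau\in\mathcal C\cap\{\pm1\}^n$ other than $\pm\sigma$ satisfies $\|\tau-Q\tau/\theta\|_\pi\le C\zeta$. In particular, it is a decoy.

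*Proof.* Let $\alpha=\langle\tau,\sigma\rangle$. By Lemma 7.1, $\tau$ is at distance more than $|\theta|/8$ from both $\sigma$ and $-\sigma$. So $1-\alpha^2\ge c$.

Since $\tau\tau^\top\in\mathcal K$, Lemma 6.2 gives $\|R\tau\|\le\zeta$, and so $[\tau]\le2$. Taking $f=g=\tau$ in (10) gives $0=2\alpha(1-\alpha^2)+O(\zeta)$. Hence $|\alpha|\le C\zeta$. Finally, $\tau-Q\tau/\theta=R\tau+\alpha\sigma$. ∎

### 7.2. Analysis of the pruning

Note that $\hat\pi(B)\ge1/(2\ell)$.

**Lemma 7.3.** On $\mathcal E$, the list $\mathcal L$ never has more than $5\theta^{-4}\ln n$ members.

*Proof.* Draw $u$ from $\hat\pi(\cdot\mid B)$. Let $w$ be a uniform neighbor of $u$, and let $v$ be a uniform neighbor of $w$ in $B$. Given $w$, the nodes $u$ and $v$ are independent and identically distributed. For $\tau\in\mathcal C\cap\{\pm1\}^n$, it follows that
$$\mathbb E\tau_u\tau_v=\mathbb E\big(\mathbb E[\tau_u\mid w]\big)^2\ge(\mathbb E\tau_u\tau_w)^2\ge(|\theta|-\varepsilon)^2 .$$
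Also, $\mathbb P(u=v)\le n/\sum_{u'\in B}\hat d_{u'}=o(1)$.

Bound the inner sum in $\Phi$ from below by the term of $v$ when $v\ne u$, and by an arbitrary term otherwise. This gives $\Phi(\mathcal L)\ge(\theta^4-o(1))|\mathcal L|$. On the other hand, the acceptance rule ensures $\Phi(\mathcal L)\le\ln n+\frac34\theta^4|\mathcal L|$. ∎

**Lemma 7.4.** A.a.s., the pruning does not reject $\sigma$ or $-\sigma$.

*Proof.* Consider the event that $\mathcal E$ holds, $V$ is good and $\pm\sigma$ is examined. On this event, let $\mathcal F$ be the list just before that examination. Outside it, set $\mathcal F=\emptyset$ and $B_j=B_j^*$. Pad $\mathcal F$ with zero vectors to length $\lfloor5\theta^{-4}\ln n\rfloor$.

Let $\tau$ be the entry in a fixed position. Lemma 6.3 with $f=\ell\tau$, together with Lemma 7.2, gives
$$p_j\,\mathrm I\big(\tau;(\ell\tau+\xi)|_{B_j^*}\big)\le C\ell^2\zeta^2 .$$
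Rounding recovers $\tau_u$ from $\ell\tau_u+\xi_u$ except with probability $2e^{-\ell^2/8}$. So Fano's inequality gives $\mathrm H(\tau_u\mid\ell\tau_u+\xi_u)\le\zeta^2$, and hence $p_j\mathrm H(\tau|_{B_j^*})\le C\ell^2\zeta^2$. With (8), the variable $Z_j=(B_j,\mathcal F|_{B_j^*})$ satisfies $p_j\mathrm H(Z_j)\le C\ell^3\zeta^2$.

Let $M$ be the stochastic matrix on $B_j$ with zero diagonal whose rows are proportional to $\exp(\theta^2\sum_{\tau\in\mathcal F}\tau_u\tau_v)$. Take $M=0$ if $|B_j|\le1$. This matrix is a function of $Z_j$. Put
$$\Psi_j=\sum_{u\in B_j}\pi_u\sigma_u(M\sigma)_u .$$
For a fixed value of $Z_j$ and a uniformly random subset $J\subseteq B_j$, we have
$$\Psi_j=4\,\mathbb E_J\sum_{u\in J,\,v\in B_j\setminus J}\pi_uM_{uv}\sigma_u\sigma_v.$$
Given $J$ and the labels outside $J$, the coefficient of $\sigma_u$ is at most $4\pi_u$ in modulus. Jensen's inequality and Hoeffding's lemma thus give $\ln\mathbb Ee^{t\Psi_j}\le8t^2p_j$ for all real $t$. Apply (7) to $t|\Psi_j|$ and optimize over $t$. Since $p_j\le1/D$,
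$$\mathbb E|\Psi_j|\le C\sqrt{p_j(\mathrm H(Z_j)+1)}\le C\ell^{3/2}\zeta .$$
So a.a.s. $|\Psi_j|\le\ell^{-2}$ for all $j$.

For $B=B_j$, the increment of $\Phi$ caused by $\pm\sigma$ is
$$\sum_{u\in B}\frac{\hat\pi_u}{\hat\pi(B)}\ln\big(\cosh\theta^2+\sinh(\theta^2)\,\sigma_u(M\sigma)_u\big)\le\ln\cosh\theta^2+C\ell(|\Psi_j|+\varepsilon).$$
This is at most $\theta^4/2+o(1)$, so the candidate is accepted. ∎

*Proof of Theorem 4.2.* Projection onto $\mathcal C$ does not increase the distance to $\pm\sigma\in\mathcal C$. By Lemma 7.1, each refinement step halves the error of the candidate near $\pm\sigma$. A single wrong label contributes at least $2/n$ to the distance, so this candidate ends exactly at $\sigma$ or $-\sigma$. Parts (a), (b) and (c) now follow from Lemmas 7.4, 7.3 and 7.2, respectively. ∎

### 7.3. The lower bound

*Proof of Proposition 4.3.* Let $k=\lfloor\frac14\log_2n\rfloor$. Draw independent uniform labelings $\tau^1,\dots,\tau^k$, and generate a graph with edge probabilities
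$$n^{-1/2}\prod_{i\le k}(1+\theta\tau^i_u\tau^i_v).$$
For each $i$, this is our model with $\sigma=\tau^i$. The confounder is obtained by omitting the $i$th factor, so it is independent of $\sigma$.

This confounder belongs to the stated class a.a.s. Indeed, each of the $2^{k-1}$ patterns of the remaining labels occurs $(1+o(1))n2^{1-k}$ times. So the degrees are $(1+o(1))\sqrt n$. Restoring the diagonal changes the eigenvalues of $Q$ by $o(1)$. The nonzero eigenvalues are then those of a symmetric matrix indexed by patterns, with entries $(1+o(1))2^{1-k}\prod_j(1+\theta y_jy'_j)$. Without the factors $1+o(1)$, which change it by $o(1)$ in norm, this matrix has a simple eigenvalue $1$, and its other eigenvalues are positive powers of $\theta$.

Hence, for each $i$, the output contains a labeling close to $\pm\tau^i$ with probability at least $1/2-o(1)$. A.a.s. any two of the $\tau^i$ agree on a fraction $1/2+o(1)$ of the nodes, so no labeling is close to two of them. Taking expectations gives $M\ge(1/2-o(1))k\ge\ln(n)/6$. ∎

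## 8. Proof of Theorem 4.4

By Theorem 4.2, it suffices to show that a.a.s. the sampled confounder has degrees at least $D$, gap at least $\kappa/32$, and no decoy.

Bernstein's and Chebyshev's inequalities give, a.a.s. and for all $u$,
$$d_u=(1+O(\varepsilon))\,n\,\mathsf d(x_u),\qquad\pi_u=(1+O(\varepsilon))\frac{\mathsf d(x_u)}{n\bar{\mathsf d}}.\tag{13}$$
So Assumption 2.4 and the event $\mathcal E$ hold a.a.s.

We use the labels to split the sample into two independent halves. Let $V_\pm=\{u:\sigma_u=\pm1\}$, $n_\pm=|V_\pm|$ and $E_\pm=(I\pm S)/2$. A.a.s. $n_\pm=(1+O(\varepsilon))n/2$. Expectations below are over the positions, given such a split.

Let $\mathbb Q$ be the self-adjoint operator $\mathbb QF(x)=\int F\,dK_x$ on $L^2(\varpi)$. Write $s_2$ for the second largest singular value.

**Lemma 8.1.** We have $s_2(\mathbb Q)\le1-\kappa/16$.

*Proof.* Let $F$ have mean zero, and put $G=\mathbb QF$ and $v(x)=\operatorname{Var}_{K_x}(F)$. Then $\int v\,d\varpi=\|F\|_\varpi^2-\|G\|_\varpi^2$. For a pair satisfying (1), the measure $K_x\wedge K_{x'}$ has mass at least $3/4$. Integrate the inequality
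$$(G(x)-G(x'))^2\le2(F(y)-G(x))^2+2(F(y)-G(x'))^2$$
against this measure to get $\frac34(G(x)-G(x'))^2\le2v(x)+2v(x')$.

By (2), we obtain $\frac34\kappa\|G\|_\varpi^2\le4(\|F\|_\varpi^2-\|G\|_\varpi^2)$. So $s_2(\mathbb Q)\le(1+3\kappa/16)^{-1/2}\le1-\kappa/16$. ∎

We need Rudelson's inequality [24] in the following form. Consider at most $n$ independent random vectors $h_i$ in a Hilbert space. Put $\Sigma=\sum\mathbb E\,h_i\otimes h_i$ and $b=\ln(n)\,\mathbb E\max_i\|h_i\|^2$. Then
$$\mathbb E\Big\|\sum h_i\otimes h_i-\Sigma\Big\|\le C\big(\sqrt{b\|\Sigma\|}+b\big).\tag{14}$$
The ambient dimension does not appear because, after symmetrization, the vectors span at most $n$ dimensions.

**Lemma 8.2.** A.a.s., $Q$ has spectral gap at least $\kappa/32$.

*Proof.* Let $\lambda$ be the second eigenvalue of $Q$. We may assume $\lambda\ge1/2$. A unit vector $f$ in the span of the top two eigenvectors equals $Qy$ with $\|y\|_\pi\le2$. So $\|QSQ\|\le\varepsilon$ gives
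$$\|2QE_+f-Qf\|_\pi=O(\varepsilon),\quad\|E_+f\|_\pi^2=\tfrac12+O(\varepsilon),\quad\|E_-Qf\|_\pi^2=\tfrac12\|Qf\|_\pi^2+O(\varepsilon).$$
It follows that $s_2(2E_-QE_+)\ge\lambda-C\varepsilon$.

Let $N(x,y)=K(x,y)/\sqrt{\mathsf d(x)\mathsf d(y)}$. The operator $\mathbb N$ with this kernel on $L^2(\mu)$ is unitarily equivalent to $\mathbb Q$. Put $M_{uv}=N(x_u,x_v)/\sqrt{n_-n_+}$ for $u\in V_-$ and $v\in V_+$. In orthonormal coordinates, $2E_-QE_+$ has the nonnegative entries $(1+O(\varepsilon))M_{uv}$, by (13). Hence $s_2(M)\ge\lambda-C\varepsilon$.

Let $J:\mathbb R^{V_+}\to L^2(\mu)$ have columns $N(\cdot,x_v)/\sqrt{n_+}$. These columns are independent with squared norms at most $C/D$, and $\mathbb EJJ^*=\mathbb N^2$. Given the positions in $V_+$, the rows of $M$ are independent, and $M^\top M$ has mean $J^*J$. Row $u$ has squared norm at most $(C/D)\,d_u/(n\,\mathsf d(x_u))$. By Bernstein's inequality, the expected maximum of these squared norms is at most $C/D$.

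Two applications of (14) give
$$\mathbb E\|JJ^*-\mathbb N^2\|+\mathbb E\|M^\top M-J^*J\|\le C\sqrt{\ln(n)/D}=o(\varepsilon).$$
So $s_2(M)^2\le s_2(\mathbb Q)^2+\varepsilon$ a.a.s. Lemma 8.1 then gives $\lambda\le1-\kappa/16+C\varepsilon\le1-\kappa/32$. ∎

**Lemma 8.3.** A.a.s., $W$ has no decoy.

*Proof.* For $y\in[-1,1]^{V_+}$, define a function on the latent space by
$$F_y(x)=\frac1{n_+\mathsf d(x)}\sum_{v\in V_+}K(x,x_v)y_v .$$
We first establish two properties that hold a.a.s., simultaneously for all $y$.

*The functions rarely jump.* We have
$$|F_y(x)-F_y(x')|\le\frac1{n_+}\sum_{v\in V_+}\Big|\frac{K(x,x_v)}{\mathsf d(x)}-\frac{K(x',x_v)}{\mathsf d(x')}\Big| .$$
Under (1), the right side has mean at most $|\theta|/2$ and variance at most $C/D$. By Chebyshev's inequality, Fubini's theorem and Markov's inequality, a.a.s.
$$\sup_y\Gamma\big(|F_y(x)-F_y(x')|\ge|\theta|\big)\le\varepsilon.\tag{15}$$

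*The sample $V_-$ is representative.* Define two bounded Lipschitz functions by
$$\psi_1(t)=\min\{1,\,||t|-|\theta||\},\qquad\psi_2(t)=\max\{-1,\min\{1,t/|\theta|\}\}.$$
Then a.a.s., for $i=1,2$,
$$\sup_y\Big|\frac1{n_-}\sum_{u\in V_-}\frac{\mathsf d(x_u)}{\bar{\mathsf d}}\psi_i(F_y(x_u))-\int\psi_i(F_y)\,d\varpi\Big|\le\varepsilon.\tag{16}$$
To see this, condition on the positions in $V_+$, symmetrize with independent signs $r_u$, and apply the contraction principle. The constant $\psi_i(0)$ contributes at most $C/\sqrt D$ to the expected supremum. The remainder contributes at most
$$\frac C{n_-n_+\bar{\mathsf d}}\sum_{v\in V_+}\mathbb E\Big|\sum_{u\in V_-}r_uK(x_u,x_v)\Big|\le\frac C{n\bar{\mathsf d}}\int\sqrt{n\,\mathsf d}\,d\mu\le\frac C{\sqrt D}.$$
Markov's inequality gives (16).

Now suppose that $\tau$ is a decoy. Since $\|QSQ\|\le\varepsilon$, we have $\|QS\tau\|_\pi\le C/\ell$. Therefore
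$$\|2QE_+\tau-\theta\tau\|_\pi\le C/\ell,\qquad|\langle\tau,\sigma\rangle_\pi|=|\langle QS\tau,1\rangle_\pi|\le C/\ell .$$
Also $|\langle\tau,1\rangle_\pi|\le C/\ell$, because $\theta\ne1$. Hence $|\sum_{u\in V_-}\pi_u\tau_u|\le C/\ell$.

Let $F=F_y$ with $y=\tau|_{V_+}$. By (13), $F(x_u)=(1+O(\varepsilon))(2QE_+\tau)_u$ for $u\in V_-$. So both empirical averages in (16) are $O(1/\ell)$, and
$$\int\psi_1(F)\,d\varpi+\Big|\int\psi_2(F)\,d\varpi\Big|\le C/\ell .$$
It follows that $\varpi(|F|<|\theta|/2)\le C/\ell$. Since $|\operatorname{sgn}F-\psi_2(F)|\le\psi_1(F)/|\theta|$, it also follows that $\operatorname{Var}_\varpi(\operatorname{sgn}F)\ge1/2$.

By (2), the pairs at which $\operatorname{sgn}F$ takes different values have $\Gamma$-measure at least $\kappa/8$. Consequently,
$$\Gamma\big(|F(x)-F(x')|\ge|\theta|\big)\ge\kappa/8-C/\ell\ge\kappa/16 .$$
This contradicts (15). ∎

*Proof of Theorem 4.4.* Condition on the positions and apply Theorem 4.2, using (13) and Lemmas 8.2 and 8.3. ∎

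## 9. Conclusion

At polylogarithmic degrees, independence between the labels and the confounder is enough for efficient list recovery. Continuity and low dimension play no role in finding the communities. Connectivity joins the pieces, and continuity serves only to exclude competing answers.

Two questions remain open. One is whether degrees of order $\log n$ suffice for every confounder with a constant spectral gap. The other is whether the results extend to more than two clusters with a general connection matrix.
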